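# A short proof of admissibility in the signal plus background model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A counting experiment records the sum $X=B+S$ of independent Poisson variables, a background with known mean and a signal with unknown mean. Zhang proposed estimating the probability that none of $n$ recorded events is a signal by $P(B=n\mid B\le n)$, and proved this estimator admissible by approximating the uniform prior with finite priors. We show that no approximation is needed. The risk of the estimator has integral at most 1, so admissibility reduces to minimizing a quadratic. We also give an elementary, constructive proof of Zhang's companion theorem that the maximum likelihood estimator is inadmissible.

## 1. Introduction

A detector searching for a rare process, such as neutrino oscillation, cannot tell the events of interest from background events. It reports only a total $X=B+S$. In the usual model the background $B$ is Poisson with known mean $b>0$, and the signal $S$ is independent of $B$ and Poisson with unknown mean $\theta\ge0$. After $X=n$ has been recorded, the chance that it contains no signal event is
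$$p_\theta(n)=P_\theta[S=0\mid X=n]=\Big(\frac{b}{b+\theta}\Big)^n .$$

Zhang [8] compared two estimators of this quantity under squared error loss: the maximum likelihood estimator (MLE) $p_{\hat\theta}(n)=(b/\max(b,n))^n$, and $\hat p(n)=P(B=n\mid B\le n)$. The main result of [8] is that $\hat p$ is admissible. Its proof, the only one we know of, uses the method of Blyth [2]. It computes the Bayes estimator for each prior $e^{-\alpha\theta}d\theta$ and shows that the excess Bayes risk of $\hat p$ vanishes as $\alpha\to0$. It then uses continuity of risk functions to turn an improvement at one point into an improvement on an interval, which gives a contradiction.

All of these steps can be dropped. The estimator that is identically zero has risk at most $P_\theta[S=0]=e^{-\theta}$, which integrates to 1. So the uniform prior, although improper, has finite Bayes risk, and it can be used directly.

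The closest earlier work is as follows. It is a standard principle that a unique generalized Bayes rule with finite integrated risk is admissible; see Berger [1, Section 4.8], and Hwang et al. [5] for such arguments in testing problems. Roe and Woodroofe [6] applied [5] to a $p$-value in the present model, and they recorded the first integral in (3) below. Zhang [8] identified $\hat p$ as generalized Bayes for the uniform prior. What we add is the bound that makes the standard principle apply. The resulting proof relies on none of these references.

Section 2 treats the two estimators. The main result is Theorem 2, whose proof is independent of Theorem 1. Section 3 deals with the indicator of the presence of a signal, and Section 4 gives some extensions.

## 2. Inadmissibility and admissibility

Write $f_\mu(n)=e^{-\mu}\mu^n/n!$ and $F_\mu(n)=\sum_{k=0}^n f_\mu(k)$, so that $\hat p(n)=f_b(n)/F_b(n)$. An estimator is any real function $\delta$ on $\{0,1,2,\dots\}$. Its risk, possibly infinite, is
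$$R(\delta,\theta)=\sum_{n=0}^\infty[\delta(n)-p_\theta(n)]^2f_{b+\theta}(n). \tag{1}$$
It is *admissible* unless some estimator has risk no larger for every $\theta\ge0$ and smaller for at least one $\theta$. Both proofs below start from the identity
$$p_\theta(n)f_{b+\theta}(n)=e^{-\theta}f_b(n), \tag{2}$$
each side of which equals $P_\theta[S=0,X=n]$.

*Inadmissibility of the MLE.* The proof in [8] uses Stein's necessary condition for admissibility and weak convergence to produce a distribution with impossible moments. We express that obstruction by a polynomial, whose coefficients show how to improve the MLE at four values of $n$.

**Theorem 1** (Zhang [8])**.** *The MLE is inadmissible whenever $b\ge1$.*

*Proof.* Put $d_n=p_{\hat\theta}(n)$, $u_n=1/d_n$ and $m=\lfloor b\rfloor\ge1$. Then $u_{m-1}=u_m=1<u_{m+1}$. The polynomial
$$q(x)=x^{m-1}(x-1)(x-K)^2=\sum_n c_nx^n$$
is nonnegative on $[1,\infty)$. Fix $K$ so large that
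$$\sum_n c_nu_n=(u_{m+2}-u_{m+1})-2K(u_{m+1}-1)<0 .$$
Only finitely many $c_n$ are nonzero, so for small $t>0$ we may define
$$\delta_t(n)=\sqrt{d_n^2-tc_n/f_b(n)} .$$
By (1), (2) and the equality $1/p_\theta(n)=(1+\theta/b)^n$,
$$R(p_{\hat\theta},\theta)-R(\delta_t,\theta)=te^{-\theta}\Big[q(1+\theta/b)-\sum_n\frac{2c_n}{d_n+\delta_t(n)}\Big].$$
The last sum does not depend on $\theta$, and it tends to $\sum_n c_nu_n<0$ as $t\to0$. Hence, for small $t$, the difference is positive for every $\theta\ge0$. □

If an estimator with values in $[0,1]$ is wanted, replace $\delta_t$ by $\min(\delta_t,1)$. This cannot increase the risk.

*Admissibility of $\hat p$.* We integrate (1) over $\theta$, one term at a time.

**Theorem 2** (Zhang [8])**.** *For every $b>0$, the estimator $\hat p$ is admissible. In fact, if $R(\delta,\theta)\le R(\hat p,\theta)$ for all $\theta\ge0$, then $\delta=\hat p$.*

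*Proof.* We have
$$\int_0^\infty f_{b+\theta}(n)\,d\theta=F_b(n),\qquad \int_0^\infty p_\theta(n)f_{b+\theta}(n)\,d\theta=f_b(n). \tag{3}$$
The first equality holds because $\frac{d}{d\mu}F_\mu(n)=-f_\mu(n)$ and $F_\mu(n)\to0$ as $\mu\to\infty$. The second follows from (2). Thus, for real $a$,
$$r_n(a):=\int_0^\infty[a-p_\theta(n)]^2f_{b+\theta}(n)\,d\theta=F_b(n)a^2-2f_b(n)a+r_n(0),$$
where $r_n(0)\le f_b(n)$ because $p_\theta(n)^2\le p_\theta(n)$. This quadratic has its unique minimum at $a=\hat p(n)$.

Now integrate $R(\delta,\theta)\le R(\hat p,\theta)$ over $\theta\ge0$. The terms of (1) are nonnegative, so the sum and the integral may be interchanged, and
$$\sum_n r_n(\delta(n))\le\sum_n r_n(\hat p(n))\le\sum_n r_n(0)\le\sum_n f_b(n)=1 .$$
Each term of the first sum is at least the corresponding term of the second. Since the sums are finite, these terms are equal. Hence $\delta(n)=\hat p(n)$ for every $n$. □

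## 3. The testing problem

To test $S=0$ against $S>0$, one may estimate the indicator $I_{S>0}$ itself. The following result is stated in [8, Section 4] with an outline of the proof.

**Corollary 1.** *Under squared error loss, $1-\hat p$ is an admissible estimator of $I_{S>0}$.*

*Proof.* Given $X$, the variable $I_{S=0}$ is Bernoulli with mean $p_\theta(X)$. So, for any estimator $\delta$,
$$E_\theta\big[(1-\delta(X)-I_{S>0})^2\big]=R(\delta,\theta)+E_\theta\big[p_\theta(X)(1-p_\theta(X))\big].$$
The last term is finite and does not involve $\delta$, so Theorem 2 applies. □

## 4. Remarks

Nothing in this section is needed for the proofs above.

*Scope of Theorem 2.* Randomized estimators cannot dominate $\hat p$ either, since replacing such an estimator by its conditional mean given $X$ does not increase the risk. In the degenerate case $b=0$, the risk of $\hat p$ is zero.

The background also need not be Poisson. Let $B$ have any known mass function $g$ on the nonnegative integers with $g(0)>0$. Since $\int_0^\infty f_\theta(j)\,d\theta=1$ for every $j$, the two integrals in (3) become
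$$\int_0^\infty P_\theta[X=n]\,d\theta=\sum_{k=0}^n g(k),\qquad\int_0^\infty P_\theta[S=0,X=n]\,d\theta=g(n).$$
The same proof then shows that $P(B=n\mid B\le n)$ is admissible for $P_\theta[S=0\mid X=n]$.

*The approximation theorem of [8].* Zhang's intermediate limit theorem also follows from the bound on $r_n$. Let $r_{n,\alpha}$ be defined like $r_n$, with $e^{-\alpha\theta}d\theta$ in place of $d\theta$. Under this prior the excess Bayes risk of $\hat p$, written $E^\alpha(\hat p_\alpha-\hat p)^2$ in [8, Theorem 2], is
$$\sum_n\big[r_{n,\alpha}(\hat p(n))-\min_a r_{n,\alpha}(a)\big].$$
The $n$th term lies between $0$ and $r_n(\hat p(n))\le f_b(n)$. It tends to $0$ as $\alpha\downarrow0$, because the coefficients of the quadratic $r_{n,\alpha}$ tend to those of $r_n$. By dominated convergence the sum tends to $0$.

*Small backgrounds.* Theorem 1 remains true for $0<b<1$, a case not covered in [8]. Its proof needs only a polynomial $\sum c_nx^n$ that is nonnegative on $[1,\infty)$ and has $\sum c_nu_n<0$. Now $u_n=(n/b)^n$, with $0^0=1$. Suppose there is no such polynomial.

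The Riesz–Haviland theorem [4] states that a linear functional on real polynomials, if nonnegative on every polynomial that is nonnegative on a closed set $C\subset\mathbb R$, is integration against a positive measure on $C$. Apply it to $x^n\mapsto u_n$ and $C=[1,\infty)$, and rescale by $b$. This gives a random variable $Y\ge b$ with $EY^n=n^n$ for all $n\ge0$.

Since $n^n/n!\le e^n$, we have $Ee^{rY}<\infty$ for $r<1/e$. So $\phi(s)=Ee^{-sY}$ is analytic for $\operatorname{Re}s>-1/e$. For $|w|e^{|w|}<1/e$, absolute convergence permits the classical tree-function calculation (see [3])
$$\phi(we^w)=\sum_{n\ge0}\frac{n^n(-we^w)^n}{n!}=\sum_{j\ge0}\frac{w^j}{j!}\sum_{n=0}^j(-1)^n\binom jn n^j=\sum_{j\ge0}(-w)^j=\frac1{1+w}.$$
By analyticity, $\phi(we^w)=1/(1+w)$ for all $w>0$. For large $w$ this contradicts $\phi(s)\le e^{-bs}$, which holds for $s>0$ because $Y\ge b$.

*Related work.* Conditioning on $B\le n$ originates with Roe and Woodroofe [6]. Woodroofe and Wang [7] showed that it leads to admissible formal Bayes procedures in testing, and Zhang and Woodroofe [9] used it to obtain an admissible minimax estimator of the signal.
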